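# Exactly Optimal Estimation of Weak and Martingale Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic, martingale and other weak optimal transport (OT) problems are solved by Markov kernels. Existing guarantees for learning an OT kernel rest on stability in the marginals or on the structure of linear assignment. General weak problems have neither property. We show that neither is needed. For any convex weak cost, any source distribution and a compact target space, we construct a kernel from $n$ samples that is *exactly* optimal between the unknown source and its own output law. With high probability, its cost is at most the population optimum, and its output law approaches the target at the rate of distribution estimation. In $\mathbb R^d$ with $d>2p$, this is the minimax rate $n^{-1/d}$ in $\mathsf W_p$. Hard constraints, such as the martingale condition, hold at every input.

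The main tool is an exact law for stochastic convex programs. If the dual variable is drawn from the mixed Monge–Ampère measure of the sample, then it is distributed as the population dual solution for a uniformly random constraint. We also give a simpler estimator with dimension-free rates against restricted discriminators, and we show that the nearest-neighbor estimator can be inconsistent even when the optimal kernel is Lipschitz.

## 1 Introduction

Weak OT (Gozlan et al., 2017) charges each source point for the entire distribution over which it is spread. Given a cost $C:\mathcal X\times\mathcal P(\mathcal Y)\to[0,\infty]$, the problem from $\mu$ to $\nu$ is

$$
\mathsf V(\mu,\nu):=\inf_{\kappa:\ \kappa_\sharp\mu=\nu}\mathsf C(\kappa;\mu),\qquad \mathsf C(\kappa;\mu):=\int C(x,\kappa_x)\,d\mu(x).\tag{1}
$$

Here $\kappa$ ranges over Markov kernels and $\kappa_\sharp\mu=\int\kappa_x\,d\mu(x)$. Classical OT corresponds to a linear cost $C(x,r)=\int c(x,y)\,dr(y)$. Other instances include the following.

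- *Entropic OT* adds $\tau\,\mathrm{KL}(r\|\gamma)$ for a fixed reference law $\gamma$.
- *Barycentric OT* takes $C(x,r)=\|x-\int y\,dr(y)\|^2$.
- *Martingale OT* (Beiglböck et al., 2013) has a linear cost when $\int y\,dr(y)=x$ and infinite cost otherwise.
- *Conditional OT* (Hosseini et al., 2025) has infinite cost unless $r$ preserves the conditioning coordinates of $x$.

Nietert and Goldfeld (2025) proposed to evaluate a learned kernel by its excess cost and by the distance from its output law to the target. For the cost $\|x-y\|^p$ on $\mathbb R^d$, they obtained error $\widetilde O(n^{-1/(d+2p)})$ under tail conditions alone, and a lower bound of order $n^{-1/(d\vee 2p)}$. They asked for extensions to entropic, weak and conditional OT, among other variants, and suggested adapting their stability lemmas.

Such an extension meets a basic obstruction. The martingale value is discontinuous in the marginals once $d\ge2$ (Brückerhoff and Juillet, 2022), so there is no general stability lemma. The plug-in problem is not even feasible: if $\mu$ has a density, the two sample means differ almost surely, and no martingale joins the empirical measures. Conditional OT with a continuous covariate has the same defect.

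### 1.1 Estimation without Stability and Contributions

We measure a kernel by three quantities:

$$
\underbrace{\big[\mathsf C(\kappa;\mu)-\mathsf V(\mu,\nu)\big]_+}_{\text{optimality gap}},\qquad
\underbrace{\mathsf W_p(\kappa_\sharp\mu,\nu)}_{\text{feasibility gap}},\qquad
\underbrace{\mathsf C(\kappa;\mu)-\mathsf V(\mu,\kappa_\sharp\mu)}_{\text{Monge gap}}.
$$

The first two follow Nietert and Goldfeld, and the third follows Uscidda and Cuturi (2023). All three are evaluated at the unknown population measures.

Our main result, Theorem 2 in Section 4, puts all of the statistical error into the feasibility gap. **For every convex weak cost, one can learn a kernel whose Monge gap is zero, whose optimality gap is zero with high probability, and whose feasibility gap matches the rate for estimating the target alone.** The bound depends only on the target space. It involves neither the source nor the cost, which need only be measurable in $x$. Thus, for martingale OT, the output is an exact optimal martingale from the true source to a law that is about as close to $\nu$ as the empirical measure is.

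The proof separates choosing a dual potential from splitting mass among that potential's minimizers. Section 2 gives the tools for the second task. Section 3 solves the first through an exact distribution-free law (Theorem 1), valid for arbitrary convex costs on an arbitrary convex body.

In Section 5 we drop the requirement of zero Monge gap. A simpler estimator then has optimality gap $O(n^{-1/2})$ for bounded costs, and it matches the target against any class of continuous discriminators at essentially the empirical rate of that class. We also refute the suggestion of Nietert and Goldfeld that the nearest-neighbor estimator might be rate optimal for Lipschitz kernels.

**Related work.** Most of the theory of map estimation concerns the Brenier map, either under smoothness (Hütter and Rigollet, 2021; Manole et al., 2024) or under a density bound (Cazelles et al., 2026). Leung et al. (2026) give minimax rates for the entropic cost and coupling density. For martingale OT, Guo and Obłój (2019) relax the martingale constraint to obtain convergent linear programs, and Backhoff-Veraguas and Pammer (2022) prove qualitative stability on the line. Korotin et al. (2023) train neural kernels for weak costs. We know of no earlier distribution-free rate for an out-of-sample kernel under a general weak cost.

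The closest results to Theorem 1 concern linear assignment. Ndiaye (2025) extends an empirical OT map by inserting the query point into the assignment problem. Xu (2026) proves that the cell masses of such a rule are exactly $\mathrm{Dir}(1,\dots,1)$ when cost differences are atomless. Yang and Yu (2026) give a related Pólya urn identity. Xu's law and our Lemma 2 already yield the sharp rate for classical OT, and adding Gumbel noise to the costs reaches entropic kernels. These arguments need an assignment problem. Our contribution is the theory for nonlinear costs and hard constraints, where none is available, together with the vanishing optimality gap.

Mixed Monge–Ampère measures are a standard object (Passare and Rullgård, 2004). Averaging a multilinear geometric quantity over independent inputs is also familiar from random determinants (Vitale, 1991). Our extension of a batch solver is a form of bagging (Breiman, 1996), close to minibatch OT (Fatras et al., 2020) and to replica–surrogate matching (Hartline et al., 2011). Its analysis uses the convexity argument for cross-validation in Blum et al. (1999).

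### 1.2 Preliminaries

**Notation.** Throughout, $\mathcal X$ is a standard Borel space, $(\mathcal Y,\mathsf d)$ is a compact metric space of diameter at most $1$, and $p\ge1$. The space $\mathcal P(\mathcal Y)$ carries the weak topology. Write $r(f)=\int f\,dr$, $\operatorname{osc}f=\sup f-\inf f$, and $\mathsf T=\mathsf W_p^p$. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and its uniform law is $\mathrm{Dir}(1,\dots,1)$. We write $\|Z\|_u=(\mathbb E|Z|^u)^{1/u}$, and $\operatorname{avg}$ denotes a uniform average. Constants in $\lesssim$ are absolute unless indicated by a subscript.

**Assumption 1.** The cost $C$ is Borel. For every $x$, the function $C(x,\cdot)$ is convex, lower semicontinuous and not identically $+\infty$.

This is in force throughout. It covers the examples above when $c\ge0$ is Borel and continuous in $y$, and the constraints can be met at each $x$.

**Standard facts.** The first fact supplies all the measurable minimizers used below.

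**Fact 1** (Brown and Purves, 1973). *Let $\mathcal A$ be a compact metric space and $\mathcal Z$ a standard Borel space. If $f:\mathcal Z\times\mathcal A\to(-\infty,\infty]$ is Borel and lower semicontinuous in its second argument, then $f(z,\cdot)$ has a minimizer that is Borel in $z$.*

**Fact 2** (Figalli, 2017, Chapter 2). *For convex $f:\mathbb R^k\to\mathbb R$, the formula $\mathrm{MA}(f)(E)=\operatorname{vol}(\partial f(E))$ defines a Borel measure. It has density $\det\nabla^2f$ if $f$ is $C^2$. If convex functions $f_j$ converge to $f$ locally uniformly, then $\mathrm{MA}(f_j)\to\mathrm{MA}(f)$ against continuous, compactly supported functions.*

**Fact 3** (Rockafellar and Wets, 1982). *Let $f_x:\mathbb R^k\to\mathbb R$ be convex, uniformly Lipschitz and measurable in $x$, with $f_x(0)=0$. Every subgradient of $\int f_x\,d\mu(x)$ at $z$ equals $\int a\,d\mu$ for a Borel map $a$ with $a(x)\in\partial f_x(z)$ for $\mu$-almost every $x$.*

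**Empirical convergence.** With $\hat\alpha_j$ the empirical measure of $j$ samples from $\alpha$, set

$$
\varrho_j:=\sup_{\alpha\in\mathcal P(\mathcal Y)}\mathbb E\,\mathsf T(\alpha,\hat\alpha_j),\qquad \bar\varrho_m:=\frac1m\sum_{j=1}^m\varrho_j .
$$

The sequence $\varrho_j$ is nonincreasing by convexity, so $\varrho_m\le\bar\varrho_m$. For $\mathcal Y\subset\mathbb R^d$, summing the bounds of Fournier and Guillin (2015, Theorem 1) gives

$$
\bar\varrho_m\lesssim_{p,d}
\begin{cases}m^{-p/d},&d>2p,\\ m^{-1/2}\log(1+m),&d=2p,\\ m^{-1/2},&d<2p.\end{cases}\tag{2}
$$

The next two lemmas are proved in Appendix A. In both, $u\ge2$ is an integer.

**Lemma 1** (Averages of random measures). *Let $\bar R$ be the average of $j$ i.i.d. random probability measures with mean $\alpha$, and let $Z=\mathsf T(\alpha,\bar R)$. Then, for $t\ge0$,*

$$
\mathbb EZ\le\varrho_j,\qquad \mathbb P(Z>\varrho_j+t)\le e^{-2jt^2},\qquad \|Z\|_u\le\varrho_j+\sqrt{u/j}.
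$$

*If $\operatorname{osc}f\le1$, then $\|(\alpha-\bar R)(f)\|_u\le\sqrt{u/j}$.*

**Lemma 2** (Dirichlet weights). *Let $D$ be uniform on $\Delta_m$ and let $u\le m$. For $a\in[0,1]^m$, we have $\|\langle a,D\rangle\|_u\le(u+\sum_ja_j)/m$. If $Y_1,\dots,Y_m\sim\nu$ are i.i.d. and independent of $D$, then*

$$
\Big\|\mathsf T\Big(\nu,\sum_jD_j\delta_{Y_j}\Big)\Big\|_u\le\bar\varrho_m+3\sqrt{u/m}.
$$

## 2 Basic Properties of Potentials and Batch Rules

For a continuous *potential* $\psi:\mathcal Y\to\mathbb R$, define

$$
F_\psi(x):=\operatorname*{argmin}_{r\in\mathcal P(\mathcal Y)}\{C(x,r)+r(\psi)\}.
$$

This set is nonempty, compact and convex, and its elements have finite cost. We say that $\psi$ *certifies* $\kappa$ if $\kappa_x\in F_\psi(x)$ for $\mu$-almost every $x$.

**Lemma 3** (Certificates). *If $\psi$ certifies $\kappa$, then $\kappa$ is optimal for $\mathsf V(\mu,\kappa_\sharp\mu)$. Moreover, for every $\nu$,*

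$$
\mathsf C(\kappa;\mu)\le\mathsf V(\mu,\nu)-(\kappa_\sharp\mu-\nu)(\psi).
$$

*Proof.* Integrate $C(x,\kappa_x)+\kappa_x(\psi)\le C(x,\kappa'_x)+\kappa'_x(\psi)$ and take the infimum over $\kappa'$ with $\kappa'_\sharp\mu=\nu$. The first claim is the case $\nu=\kappa_\sharp\mu$. ∎

A certificate thus removes the Monge gap. It also removes the optimality gap if $(\kappa_\sharp\mu-\nu)(\psi)\ge0$.

Next we turn a finite-sample solver into a kernel. A *batch rule* is a Borel map $A:\mathcal X^m\to\mathcal P(\mathcal Y)^m$ that commutes with permutations of the coordinates. A convex program that treats its $m$ inputs symmetrically gives a batch rule: take a Borel solution and average it over the orderings of the input.

Given i.i.d. $X_1,\dots,X_{2m-1}\sim\mu$, let $S$ and $I$ range over index sets of sizes $m-1$ and $m$, respectively. Define

$$
\kappa^S_x:=A(x,X_S)_1,\qquad \hat\kappa:=\operatorname*{avg}_S\kappa^S,\qquad
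\sigma_I:=\frac1m\sum_{i\in I}A(X_I)_i,\qquad \sigma:=\operatorname*{avg}_I\sigma_I,\tag{3}
$$

where $A(X_I)_i$ is the output assigned to $X_i$. We call $\hat\kappa$ the *extension* of $A$. The measure $\sigma$ is the output law that the solver produces in sample.

**Lemma 4** (Out-of-sample extension). *For every batch rule, integer $u\ge2$ and function $f$ with $\operatorname{osc}f\le1$,*

$$
\mathbb E\,\mathsf T(\hat\kappa_\sharp\mu,\sigma)\le\varrho_m,\qquad
\|\mathsf T(\hat\kappa_\sharp\mu,\sigma)\|_u\le\varrho_m+\sqrt{u/m},\qquad
\|(\hat\kappa_\sharp\mu-\sigma)(f)\|_u\le\sqrt{u/m}.
$$

*Proof.* Pairs $(S,i)$ with $i\notin S$ correspond bijectively to pairs $(I,i)$ with $i\in I$, through $I=S\cup\{i\}$. Under this correspondence, $\kappa^S_{X_i}=A(X_I)_i$. Hence

$$
\sigma=\operatorname*{avg}_S\bar R_S,\qquad \bar R_S:=\frac1m\sum_{i\notin S}\kappa^S_{X_i}.
$$

Given $X_S$, the $m$ terms of $\bar R_S$ are i.i.d. with mean $\kappa^S_\sharp\mu$. Joint convexity gives $\mathsf T(\hat\kappa_\sharp\mu,\sigma)\le\operatorname{avg}_S\mathsf T(\kappa^S_\sharp\mu,\bar R_S)$. Apply Lemma 1 conditionally to each term and use Minkowski's inequality. The bound for $f$ follows in the same way. ∎

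Averaging kernels certified by different potentials generally destroys optimality. For an exactly optimal estimator, we must find a *single* potential that certifies a kernel with nearly the right output law.

## 3 An Exact Law for Random Dual Solutions

Let $K\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $c:\mathcal X\times K\to\mathbb R$ be measurable in $x$, and continuous and convex in $a\in K$. Consider the problem of minimizing $\int c(x,a(x))\,d\mu$ subject to $\int a\,d\mu=v$. Up to a constant, its dual is to maximize $\langle z,v\rangle-\Phi(z)$, where

$$
\ell_x(z):=\max_{a\in K}\{\langle z,a\rangle-c(x,a)\},\qquad \Phi(z):=\int\big(\ell_x(z)-\ell_x(0)\big)\,d\mu(x).
$$

For almost every $v\in K$, the dual has the unique solution $\nabla\Phi^*(v)$, where $\Phi^*$ is the convex conjugate. This solution depends on the unknown $\mu$.

The normalized *mixed Monge–Ampère measure* of $k$ source points is

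$$
\mathsf M(x_1,\dots,x_k):=\frac1{k!\operatorname{vol}(K)}\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}\,\mathrm{MA}\Big(\sum_{i\in J}\ell_{x_i}\Big).\tag{4}
$$

It depends only on these points and on $c$.

**Theorem 1** (Exact dual law). *The measure (4) is a probability measure. Let $X_1,\dots,X_k\sim\mu$ be i.i.d. and, given them, draw $\hat z\sim\mathsf M(X_1,\dots,X_k)$. Then*

$$
\hat z\overset{d}{=}\nabla\Phi^*(U),\qquad U\sim\mathrm{Unif}(K).
$$

*In particular, if $\Phi$ is differentiable, then $\nabla\Phi(\hat z)$ is uniform on $K$, whatever $\mu$ and $c$ are.*

The proof is in Appendix B. For smooth functions, the density of (4) is the polarization of the determinant, evaluated at $k$ independent Hessians. By multilinearity, its expectation is the determinant of the population Hessian, which is the Jacobian of $\nabla\Phi$. When $k=1$, the theorem is the probability integral transform.

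**Corollary 1** (Dirichlet law for weak costs). *Fix distinct $y_1,\dots,y_{n+1}\in\mathcal Y$. Suppose that $q\mapsto C(x,\sum_jq_j\delta_{y_j})$ is finite, continuous and strictly convex on $\Delta_{n+1}$ for every $x$. From $n$ source samples, one can construct a kernel $\hat\kappa$ that is optimal for $\mathsf V(\mu,\hat\kappa_\sharp\mu)$ and satisfies*

$$
\hat\kappa_\sharp\mu=\sum_jD_j\delta_{y_j},\qquad D\sim\mathrm{Dir}(1,\dots,1).
$$

*Proof.* Identify $K=\Delta_{n+1}$ with a body in $\mathbb R^n$ by dropping the last coordinate. Let the weights of $\hat\kappa_x$ be the unique maximizer $\nabla\ell_x(\hat z)$. Their mean is $\nabla\Phi(\hat z)$ by Fact 3. Apply Theorem 1, and then Lemma 3 on the space $\{y_1,\dots,y_{n+1}\}$. ∎

This extends the law of Xu (2026) to, for example, quadratically regularized OT.

**Remark 1** (Comparison with plug-in). Suppose we solve the empirical dual on $N$ samples, with $v$ uniform on $K$. By multilinearity, the solution has conditional law

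$$
\frac{\mathrm{MA}\big(N^{-1}\sum_i\ell_{X_i}\big)}{\operatorname{vol}(K)}=N^{-k}\sum_{i_1,\dots,i_k}\mathsf M(X_{i_1},\dots,X_{i_k}).
$$

Terms with distinct indices obey Theorem 1, so any overfitting comes from repeated indices. Those terms have total weight at most $k^2/(2N)$. Ordinary convex optimization therefore reproduces the law of $\hat z$ up to total variation $\delta$ with $k^2/\delta$ samples. The measure (4) reproduces it exactly with $k$.

## 4 Finite-Sample Estimation with Exact Optimality

We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with $n\ge4$. For $\delta\in(0,1)$, set

$$
m=\lfloor n/4\rfloor,\qquad u=\lceil\log(9/\delta)\rceil,\qquad \varepsilon=\bar\varrho_m+3\sqrt{u/m}.
$$

**Theorem 2** (Exactly optimal estimator). *Fix a cost satisfying Assumption 1 and any $M>0$. There is a randomized estimator $\hat\kappa$ with the following properties for all $\mu,\nu$ such that $\mathsf V(\mu,\nu)\le M$.*

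1. *For every realization, $C(x,\hat\kappa_x)<\infty$ for all $x$, and*
$$\mathsf C(\hat\kappa;\mu)=\mathsf V(\mu,\hat\kappa_\sharp\mu).$$
2. *With probability at least $1-\delta$,*
$$\mathsf C(\hat\kappa;\mu)\le\mathsf V(\mu,\nu)\qquad\text{and}\qquad\mathsf W_p(\hat\kappa_\sharp\mu,\nu)\lesssim\varepsilon^{1/p}.$$

The bound does not depend on $M$, so an arbitrarily crude upper bound on the value suffices. For $\mathcal Y\subset\mathbb R^d$ and $\delta=1/n$, (2) gives expected feasibility gap $O_{p,d}(n^{-1/d})$ when $d>2p$, and $\widetilde O_{p,d}(n^{-1/(2p)})$ otherwise. These rates are optimal, up to the logarithms when $d\le2p$, even if cost is ignored.

**Proposition 1** (Lower bound). *Let $\mathcal X=\mathcal Y$ be the centered ball of diameter $1$ in $\mathbb R^d$. Let $C$ be bounded by $M$, or let it be a martingale cost with $0\le c\le M$. Every estimator satisfies*

$$
\sup_{\mathsf V(\mu,\nu)\le M}\mathbb E\,\mathsf W_p(\hat\kappa_\sharp\mu,\nu)\gtrsim_{p,d}n^{-1/(d\vee2p)}.
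$$

We now construct the estimator. If $\varepsilon>1/200$, any Borel selection from $F_0(x)$ satisfies the theorem, by Lemma 3. Otherwise, put

$$
s=\lceil96m\varepsilon\rceil,\qquad\beta=\frac s{4m},\qquad\Lambda=\frac M\beta .
$$

Then $6u\le s<m$ and $24\varepsilon\le\beta\le48\varepsilon$.

**Stage 1: draw a potential.** For $q,w\in\Delta_m$, let $\nu_q=\sum_{j\le m}q_j\delta_{Y_j}$ and $b(w)=\sum_{j\le s}w_j$. On $K=\Delta_m\times\Delta_m$, define

$$
c\big(x,(q,w)\big):=\min_{r\in\mathcal P(\mathcal Y)}\Big\{C(x,r)+\Lambda\big[\mathsf T(r,\nu_q)-b(w)\big]_+\Big\}.\tag{5}
$$

This cost is finite on all of $K$, even when $C$ has hard constraints. The first simplex controls the output law. The second provides a budget $b(w)$ for deviating from it, which may be allocated unevenly among source points.

View $K$ as a body in $\mathbb R^{2m-2}$ by dropping the last coordinates of $q$ and $w$. Use $2m-2$ source samples to draw $\hat z=(g,h)$ from (4), with the convention $g_m=h_m=0$. Let $\lambda$ be the projection of

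$$
\lambda_0:=\max_{j>s}h_j-\max_{j\le s}h_j
$$

onto $[0,\Lambda]$, and set

$$
\psi(y):=\min_{j\le m}\{\lambda\,\mathsf d(y,Y_j)^p-g_j\}.
$$

Write $\bar\psi=\psi/\lambda$ if $\lambda>0$, and $\bar\psi=0$ otherwise. In both cases, $\operatorname{osc}\bar\psi\le1$.

**Stage 2: split the mass.** Let $\hat\nu$ be the empirical measure of $Y_{m+1},\dots,Y_{2m}$. With $\theta=6^{-p}/9$, define the continuous convex function

$$
H(\alpha):=\theta\,\mathsf T(\alpha,\hat\nu)+\mathbf 1\{\lambda>0\}\big[\beta-(\alpha-\hat\nu)(\bar\psi)\big]_+ .
$$

Let $A$ be a batch rule that minimizes $H(m^{-1}\sum_ir_i)$ over $r_i\in F_\psi(x_i)$. Return its extension (3), built from $2m-1$ unused source samples.

The key step is that Stage 1 certifies a good kernel, with some room to spare.

**Lemma 5** (A good potential). *With probability at least $1-3e^{-u}$ over Stage 1, the potential $\psi$ certifies a kernel $\kappa^\circ$ whose output law $\nu^\circ=\kappa^\circ_\sharp\mu$ satisfies*

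$$
\mathsf T(\nu^\circ,\nu)\le25\cdot2^{p-1}\beta,\qquad\text{and}\qquad(\nu^\circ-\nu)(\bar\psi)\ge\beta\ \text{ if }\lambda>0 .
$$

By Theorem 1, $\psi$ is a population dual solution for a Dirichlet reweighting of the target sample and a random budget of order $\beta$. The true target uses at most half of that budget, and the remainder produces the margin in Lemma 5. The kernel $\kappa^\circ$ is unknown, but Stage 2 competes with it on every batch. Lemma 4 transfers this comparison out of sample, and the margin absorbs the sampling error. Appendix C gives the full proofs.

**Remark 2** (Martingale transport). For martingale costs, $\hat\kappa_x$ has mean $x$ at every $x$. The Lipschitz function $\psi$ is a dual optimizer for $(\mu,\hat\kappa_\sharp\mu)$. This holds even though the dual for $(\mu,\nu)$ need not be attained (Beiglböck et al., 2013).

## 5 Simpler Estimators and Dimension-Free Guarantees

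If a positive Monge gap is acceptable, Stage 1 can be omitted, and feasibility can be measured in other ways. In the next theorem, $\mathsf T$ denotes either $\mathsf W_p^p$ or, with $p=1$, the discrepancy

$$
\mathsf T(\alpha,\alpha')=\sup_{f\in\mathcal F}|(\alpha-\alpha')(f)|.
$$

Here $\mathcal F$ is any class of continuous functions of oscillation at most $1$. Define $\varrho_m$ using this $\mathsf T$. Lemmas 1 and 4 hold with the same proofs.

Put $m=\lfloor n/2\rfloor\ge2$ and $t=\varrho_m+\sqrt{(\log m)/m}$, and let $\hat\nu$ be the empirical measure of $m$ target samples. Consider the batch rule that solves

$$
\min_{r_1,\dots,r_m}\ \frac1m\sum_iC(x_i,r_i)\qquad\text{subject to}\qquad\mathsf T\Big(\frac1m\sum_ir_i,\hat\nu\Big)\le2^pt.\tag{6}
$$

If the value is infinite, the rule instead minimizes each $C(x_i,\cdot)$ separately.

**Theorem 3** (Batch estimator). *Suppose that $C$ takes values in $[0,M]\cup\{\infty\}$ and that $\mathsf V(\mu,\nu)<\infty$. The extension $\hat\kappa$ of this rule has finite cost at every $x$, and*

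$$
\mathbb E\big[\mathsf C(\hat\kappa;\mu)-\mathsf V(\mu,\nu)\big]_+\le\frac{2M}{\sqrt m},\qquad \mathbb E\,\mathsf T(\hat\kappa_\sharp\mu,\nu)^{1/p}\lesssim t^{1/p}.
$$

The proof is in Appendix D. Sampling from $\hat\kappa_x$ takes one solve of the convex program (6), on a randomly ordered batch containing $x$.

If $\mathcal F$ has pseudo-dimension $v$ and takes values in $[0,1]$, standard empirical process bounds give feasibility error $O(\sqrt{(v+\log n)/n})$. For the maximum mean discrepancy of a bounded continuous kernel, the error is $O(\sqrt{(\log n)/n})$. The complexity of the transport map never enters, and the ambient dimension enters only through $\mathcal F$.

The choice of extension matters. The nearest-neighbor estimator $\hat T^{\mathrm{NN}}_n$ matches the two samples optimally, and then sends $x$ to the partner of its nearest source sample.

**Proposition 2** (Nearest-neighbor inconsistency). *Let $\mu$ be uniform on the unit circle in $\mathbb R^2$, and let $\nu=\frac45\delta_0+\frac15\mu$. For every $p\ge1$, the cost $\|x-y\|^p$ has an optimal kernel that is $1$-Lipschitz into $(\mathcal P(\mathbb R^2),\mathsf W_p)$. Nevertheless,*

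$$
\liminf_{n\to\infty}\mathbb E\,\mathsf W_p\big((\hat T^{\mathrm{NN}}_n)_\sharp\mu,\nu\big)>0.048 .
$$

The reason is that target points on the circle favor source points with large Voronoi cells. This size bias persists as $n$ grows.

## 6 Discussion

Every convex weak transport problem with a compact target space can be learned at the rate of distribution estimation, with exact constraints and exact optimality. Instability of the problem has no effect on this rate. As in the framework of Nietert and Goldfeld, the cost guarantee is one-sided: the learned kernel may cost less than $\mathsf V(\mu,\nu)$. We do not claim a rate for estimating that value or a particular optimizer.

Three questions remain. First, Theorem 2 is a statistical result, and we do not know whether (4) can be sampled in polynomial time for general costs. Remark 1 and Theorem 3 avoid this step, at the respective prices of more samples and a positive Monge gap. Second, unbounded targets need a further argument, since truncation can violate hard constraints. Third, adapted OT is not covered, because causality constraints link different source points and do not have the form (1).

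## A Proofs for Section 1

### A.1 Proof of Lemma 1

By Kantorovich duality, $\mathsf T(\alpha,\alpha')$ is a supremum of expressions $\alpha(f)+\alpha'(f')$, where $f,f'$ are continuous with oscillation at most $1$. The discrepancies of Section 5 have the same form. Thus $\mathsf T$ satisfies Jensen's inequality jointly in its arguments, and it is $1$-Lipschitz in each under total variation.

Write $\bar R=j^{-1}\sum_iR_i$, and draw one point from each $R_i$, conditionally independently. These points are i.i.d. with law $\alpha$, and their empirical measure has conditional mean $\bar R$. Jensen's inequality gives $\mathbb EZ\le\varrho_j$.

Changing one $R_i$ changes $Z$ by at most $1/j$. McDiarmid's inequality therefore bounds each tail of $Z-\mathbb EZ$ by $e^{-2jt^2}$. Integrating the tails gives

$$
\mathbb E|Z-\mathbb EZ|^u\le2(2j)^{-u/2}\,\Gamma(1+u/2)\le(u/j)^{u/2}.
$$

The same argument applies to the centered variable $(\alpha-\bar R)(f)$. ∎

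### A.2 Proof of Lemma 2

Given $D$, draw indices $j_1,\dots,j_u$ independently with law $D$. Unconditionally, these indices follow a Pólya urn. Hence, for $0\le i<u$,

$$
\mathbb E[a_{j_{i+1}}\mid j_1,\dots,j_i]=\frac{\sum_ja_j+a_{j_1}+\dots+a_{j_i}}{m+i}\le\frac{u+\sum_ja_j}{m}.
$$

Since $\mathbb E\langle a,D\rangle^u=\mathbb E\prod_{i\le u}a_{j_i}$, the first claim follows.

For the second claim, the $Y_j$ are exchangeable and independent of $D$, so we may sort $D$ in decreasing order. Set $G_j=j(D_j-D_{j+1})$, with $D_{m+1}=0$. This is a linear bijection from the ordered part of $\Delta_m$ onto $\Delta_m$, so $G$ is uniform on $\Delta_m$. Moreover,

$$
\sum_jD_j\delta_{Y_j}=\sum_jG_j\hat\nu_j,\qquad\hat\nu_j=\frac1j\sum_{i\le j}\delta_{Y_i}.
$$

Let $a_j=\|\mathsf T(\nu,\hat\nu_j)\|_u$. By Lemma 1, $a_j\le\min\{1,\varrho_j+\sqrt{u/j}\}$. Convexity and Minkowski's inequality, applied conditionally on $G$, bound the required norm by

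$$
\|\langle a,G\rangle\|_u\le\frac um+\bar\varrho_m+2\sqrt{\frac um}\le\bar\varrho_m+3\sqrt{\frac um}.\qquad∎
$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Step 1: total mass.** Let $h_K(z)=\max_{a\in K}\langle z,a\rangle$. Let $\mathcal L_K$ be the class of finite convex functions $f$ such that $f(tz)/t\to h_K(z)$ as $t\to\infty$, for every $z$.

All subgradients of such a function lie in $K$. If $v$ is interior to $K$, then $f-\langle v,\cdot\rangle$ tends to infinity along every ray from the origin. Being convex, it then has bounded level sets and attains its minimum. So $f^*$ is finite on the interior of $K$, and differentiable almost everywhere there. Since $v\in\partial f(z)$ is equivalent to $z\in\partial f^*(v)$, we obtain

$$
\mathrm{MA}(f)/\operatorname{vol}(K)=\operatorname{Law}\big(\nabla f^*(U)\big).\tag{7}
$$

Each $\ell_x$ is in $\mathcal L_K$, because $\ell_x-h_K$ is bounded. The functions $\ell_x$ share a Lipschitz constant, so dominated convergence gives $\Phi\in\mathcal L_K$.

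A sum of $j\ge1$ members of $\mathcal L_K$ belongs to $\mathcal L_{jK}$. By (7), its Monge–Ampère measure has mass $j^k\operatorname{vol}(K)$. The total mass of (4) is therefore

$$
\frac1{k!}\sum_{j=0}^k(-1)^{k-j}\binom kj j^k=1.
$$

**Step 2: positivity.** Let

$$
\mathcal D(H_1,\dots,H_k)=\frac1{k!}\sum_J(-1)^{k-|J|}\det\Big(\sum_{i\in J}H_i\Big).
$$

This is the symmetric multilinear form with $\mathcal D(H,\dots,H)=\det H$. On rank-one matrices,

$$
\mathcal D(v_1v_1^\top,\dots,v_kv_k^\top)=\det(v_1,\dots,v_k)^2/k!\ge0.
$$

By multilinearity, $\mathcal D$ is nonnegative on all positive semidefinite matrices.

Let a superscript $\eta$ denote convolution with a smooth probability density supported in the ball of radius $\eta$. Define $\mathsf M^\eta$ by (4) with $\ell^\eta_x$ in place of $\ell_x$. By Fact 2, it has density

$$
\mathcal D\big(\nabla^2\ell^\eta_{x_1}(z),\dots,\nabla^2\ell^\eta_{x_k}(z)\big)\big/\operatorname{vol}(K)\ge0.
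$$

Since $\ell_x^\eta\in\mathcal L_K$, it is a probability measure.

As $\eta\to0$, we have $\ell^\eta_x\to\ell_x$ uniformly. Applying Fact 2 to each term of (4) shows that $\mathsf M^\eta\to\mathsf M$ against compactly supported continuous functions. Thus $\mathsf M\ge0$, and Step 1 shows that it is a probability measure. This limit also shows that $\mathsf M$ is measurable in $x_1,\dots,x_k$ and in any measurable parameter of $c$.

**Step 3: expectation.** For fixed $\eta$, the Hessians $\nabla^2\ell^\eta_x$ are uniformly bounded. Fubini's theorem gives $\mathbb E\nabla^2\ell^\eta_{X_i}(z)=\nabla^2\Phi^\eta(z)$. By independence and multilinearity,

$$
\mathbb E\,\mathcal D\big(\nabla^2\ell^\eta_{X_1}(z),\dots,\nabla^2\ell^\eta_{X_k}(z)\big)=\det\nabla^2\Phi^\eta(z).
$$

Hence, for continuous and compactly supported $\varphi$,

$$
\mathbb E\int\varphi\,d\mathsf M^\eta(X_1,\dots,X_k)=\frac1{\operatorname{vol}(K)}\int\varphi\,d\mathrm{MA}(\Phi^\eta).
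$$

Let $\eta\to0$, using dominated convergence on the left and Fact 2 on the right. This shows that $\hat z$ has law $\mathrm{MA}(\Phi)/\operatorname{vol}(K)$, and (7) gives the identity in distribution. The final claim follows because $U\in\partial\Phi(\nabla\Phi^*(U))$ almost surely. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

The cost (5) is finite by Assumption 1. It is convex in $(q,w)$, as a partial minimum of a jointly convex function. It is Lipschitz in $(q,w)$ because $\mathsf T$ is Lipschitz under total variation. So Theorem 1 applies conditionally on the target samples.

Without changing the joint law of $(Y_1,\dots,Y_m,\hat z)$, we may therefore assume that

$$
\hat z=\nabla\Phi^*(D,D'),
$$

where $D,D'$ are uniform on $\Delta_m$, independent of each other and of the data.

**Step 1: a likely event.** Let $B=b(D')$. We claim that

$$
\mathsf T(\nu,\nu_D)\le\beta,\qquad2\beta\le B\le24\beta\tag{8}
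$$

with probability at least $1-3e^{-u}$.

Lemma 2 gives $\|\mathsf T(\nu,\nu_D)\|_u\le\varepsilon$ and $\|B\|_u\le2s/m=8\beta$. By Markov's inequality, each of the two upper bounds in (8) fails with probability at most $e^{-u}$.

The variable $B$ is distributed as the $s$-th smallest of $m-1$ independent uniforms. Chernoff's bound gives

$$
\mathbb P(B<2\beta)\le\mathbb P\big(\mathrm{Bin}(m-1,\tfrac s{2m})\ge s\big)\le e^{-s/6}\le e^{-u}.
$$

This proves the claim. Fix an outcome satisfying (8).

**Step 2: a primal solution.** We have $(D,D')\in\partial\Phi(\hat z)$, and $\partial\ell_x(\hat z)$ is the set of maximizers in the definition of $\ell_x(\hat z)$. By Fact 3, there are Borel maps $q_x,w_x$, with means $D,D'$, that attain this maximum almost everywhere.

Let $\kappa^\circ_x$ be a Borel minimizer in (5) at $(q_x,w_x)$. For almost every $x$, the triple $(\kappa^\circ_x,q_x,w_x)$ then minimizes

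$$
C(x,r)+\Lambda\big[\mathsf T(r,\nu_q)-b(w)\big]_+-\langle g,q\rangle-\langle h,w\rangle\tag{9}
$$

over all $(r,q,w)$. We carry out this minimization one variable at a time.

Among $w$ with $b(w)=b$, the minimum of $-\langle h,w\rangle$ is $\lambda_0b-\max_{j>s}h_j$. For $t\in[0,1]$,

$$
\min_{b\in[0,1]}\big\{\Lambda[t-b]_++\lambda_0b\big\}=\lambda t+\min\{\lambda_0,0\}.
$$

Indeed, the slope is $\lambda_0-\Lambda$ to the left of $t$ and $\lambda_0$ to the right. For the same reason, every minimizer has $b\le t$ if $\lambda>0$, and $b\ge t$ if $\lambda<\Lambda$.

Next, $\mathsf T(r,\nu_q)$ is the minimum of $\mathbb E\,\mathsf d(y,Y_j)^p$ over couplings of $y\sim r$ and $j\sim q$. Minimizing over $q$ removes the constraint on the law of $j$, so

$$
\min_q\{\lambda\mathsf T(r,\nu_q)-\langle g,q\rangle\}=r(\psi).\tag{10}
$$

What remains of (9) is $C(x,r)+r(\psi)$ plus a constant.

A joint minimizer must attain each of these partial minima. Writing $t_x=\mathsf T(\kappa^\circ_x,\nu_{q_x})$, we obtain, for almost every $x$:

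- (i) $\kappa^\circ_x\in F_\psi(x)$;
- (ii) $\kappa^\circ_x(\psi)=\lambda t_x-\langle g,q_x\rangle$;
- (iii) $t_x\ge b(w_x)$ if $\lambda>0$, and $t_x\le b(w_x)$ if $\lambda<\Lambda$.

**Step 3: margin and feasibility.** Let $\bar t=\int t_x\,d\mu(x)$. Integrate (ii), and apply (10) with $r=\nu$ and the candidate $q=D$. The terms $\langle g,D\rangle$ cancel, leaving

$$
(\nu^\circ-\nu)(\psi)\ge\lambda\big(\bar t-\mathsf T(\nu,\nu_D)\big)\ge\lambda(\bar t-\beta).\tag{11}
$$

If $\lambda>0$, then (iii) gives $\bar t\ge B\ge2\beta$. So (11) yields $(\nu^\circ-\nu)(\bar\psi)\ge\beta$.

It remains to bound $\bar t$ from above. If $\lambda<\Lambda$, then (iii) gives $\bar t\le B\le24\beta$. If $\lambda=\Lambda$, then (i), Lemma 3 and $C\ge0$ bound the left side of (11) by $M$. In that case $\bar t\le\beta+M/\Lambda=2\beta$.

In both cases, joint convexity gives $\mathsf T(\nu^\circ,\nu_D)\le\bar t\le24\beta$. The triangle inequality and (8) now give $\mathsf T(\nu^\circ,\nu)\le25\cdot2^{p-1}\beta$. ∎

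### C.2 Proof of Theorem 2

Each $\kappa^S_x$ lies in the convex set $F_\psi(x)$, and hence so does $\hat\kappa_x$. Part 1 follows from Lemma 3.

For part 2, condition on an outcome of Stage 1 for which the conclusion of Lemma 5 holds, and fix the kernel $\kappa^\circ$. For each Stage 2 batch $I$, let

$$
\sigma^\circ_I=\frac1m\sum_{i\in I}\kappa^\circ_{X_i}.
$$

Consider the six random variables

$$
\begin{array}{ll}
\mathsf T(\nu,\hat\nu),&|(\nu-\hat\nu)(\bar\psi)|,\\[2pt]
\operatorname{avg}_I\mathsf T(\nu^\circ,\sigma^\circ_I),\quad&\operatorname{avg}_I|(\nu^\circ-\sigma^\circ_I)(\bar\psi)|,\\[2pt]
\mathsf T(\hat\kappa_\sharp\mu,\sigma),&|(\hat\kappa_\sharp\mu-\sigma)(\bar\psi)|.
\end{array}
$$

Each has $L^u$ norm at most $\varepsilon$. For the first two rows, use Lemma 1 and Minkowski's inequality. For the last row, use Lemma 4 conditionally on $\hat\nu$.

By Markov's inequality, all six are at most $3\varepsilon\le\beta/8$, except with probability $6e^{-u}$. Including Stage 1, the failure probability is at most $9e^{-u}\le\delta$. We work on the complementary event.

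Almost surely, the measures $(\kappa^\circ_{X_i})_{i\in I}$ are feasible for every batch $I$. Convexity and optimality of the batch rule give

$$
H(\sigma)\le\operatorname*{avg}_IH(\sigma_I)\le\operatorname*{avg}_IH(\sigma^\circ_I).
$$

For the first term of $H$, the triangle inequality and Lemma 5 give

$$
\theta\operatorname*{avg}_I\mathsf T(\sigma^\circ_I,\hat\nu)\le\theta\,3^{p-1}\Big(\frac\beta8+25\cdot2^{p-1}\beta+\frac\beta8\Big)\le26\cdot6^{p-1}\theta\beta\le\frac\beta2.
$$

The second term is present only if $\lambda>0$. In that case $(\nu^\circ-\nu)(\bar\psi)\ge\beta$, so its average is at most

$$
\operatorname*{avg}_I|(\nu^\circ-\sigma^\circ_I)(\bar\psi)|+|(\nu-\hat\nu)(\bar\psi)|\le\frac\beta4.
$$

We conclude that

$$
H(\sigma)\le3\beta/4.\tag{12}
$$

**Feasibility.** By (12), $\mathsf T(\sigma,\hat\nu)\le9\cdot6^p\beta$. Therefore

$$
\mathsf W_p(\hat\kappa_\sharp\mu,\nu)\le\mathsf W_p(\hat\kappa_\sharp\mu,\sigma)+\mathsf W_p(\sigma,\hat\nu)+\mathsf W_p(\hat\nu,\nu)\le56\,\beta^{1/p}\lesssim\varepsilon^{1/p}.
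$$

**Optimality.** If $\lambda=0$, then $\psi$ is constant. If $\lambda>0$, then (12) gives $(\sigma-\hat\nu)(\bar\psi)\ge\beta/4$, and so

$$
(\hat\kappa_\sharp\mu-\nu)(\bar\psi)\ge\frac\beta4-\frac\beta8-\frac\beta8=0.
$$

In either case $(\hat\kappa_\sharp\mu-\nu)(\psi)\ge0$. Lemma 3 yields $\mathsf C(\hat\kappa;\mu)\le\mathsf V(\mu,\nu)$. ∎

### C.3 Proof of Proposition 1

We symmetrize the point-mass reduction of Nietert and Goldfeld. Fix a closed cube $Q\subset\mathcal Y$ disjoint from $-Q$. By coordinatewise Lipschitz extension, there is an $O_d(1)$-Lipschitz map $\pi:\mathbb R^d\to\mathbb R^d$ with $\pi(y)=\pi(-y)=y$ for all $y\in Q$.

Given samples from $\alpha\in\mathcal P(Q)$, multiply them by independent random signs. The result is a sample from a symmetric law $\nu$ with $\pi_\sharp\nu=\alpha$. Take $\mu=\delta_0$. Since $\nu$ has mean zero, $\mathsf V(\mu,\nu)\le M$ for both types of cost.

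Any kernel estimator now gives the distribution estimator $\pi_\sharp\hat\kappa_0$, and

$$
\mathsf W_p(\pi_\sharp\hat\kappa_0,\alpha)\lesssim_d\mathsf W_p(\hat\kappa_\sharp\mu,\nu).
$$

The minimax expected $\mathsf W_p$ risk over distributions on a cube is $\gtrsim_{p,d}n^{-1/(d\vee2p)}$ (Singh and Póczos, 2018; see also Nietert and Goldfeld, 2025, Appendix B.2). This proves the claim. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

Every output of the batch rule has finite cost, and hence cost at most $M$. By convexity, the same holds for each $\hat\kappa_x$.

Fix $\eta>0$ and a kernel $\kappa^\star$ with $\kappa^\star_\sharp\mu=\nu$ and $\mathsf C(\kappa^\star;\mu)\le\mathsf V(\mu,\nu)+\eta$. Let $E_I$ be the event that $(\kappa^\star_{X_i})_{i\in I}$ violates the constraint in (6). By the triangle inequality, $E_I$ implies

$$
\mathsf T\Big(\frac1m\sum_{i\in I}\kappa^\star_{X_i},\nu\Big)>t\qquad\text{or}\qquad\mathsf T(\nu,\hat\nu)>t.
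$$

So $\mathbb P(E_I)\le2m^{-2}$ by Lemma 1. Almost surely,

$$
\mathsf T(\sigma_I,\hat\nu)\le2^pt+\mathbf 1_{E_I},\qquad
\frac1m\sum_{i\in I}C\big(X_i,A(X_I)_i\big)\le\frac1m\sum_{i\in I}C(X_i,\kappa^\star_{X_i})+M\mathbf 1_{E_I}.\tag{13}
$$

The first inequality, convexity and Lemma 4 give

$$
\mathbb E\,\mathsf T(\hat\kappa_\sharp\mu,\nu)\le3^{p-1}\big(2\varrho_m+2^pt+2m^{-2}\big)\lesssim6^pt.
$$

Jensen's inequality yields the feasibility bound.

For the cost, convexity gives $\mathsf C(\hat\kappa;\mu)\le\operatorname{avg}_S\mathsf C(\kappa^S;\mu)$. Given $X_S$, the average $m^{-1}\sum_{i\notin S}C(X_i,\kappa^S_{X_i})$ estimates $\mathsf C(\kappa^S;\mu)$ with expected absolute error at most $M/(2\sqrt m)$.

By the bijection in the proof of Lemma 4, the mean of these averages over $S$ equals the mean over $I$ of the batch costs in (13). Likewise, $m^{-1}\sum_{i\in I}C(X_i,\kappa^\star_{X_i})$ estimates $\mathsf C(\kappa^\star;\mu)$ with expected absolute error at most $M/(2\sqrt m)$. Hence

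$$
\mathbb E\big[\mathsf C(\hat\kappa;\mu)-\mathsf V(\mu,\nu)\big]_+\le\eta+\frac M{\sqrt m}+\frac{2M}{m^2}\le\eta+\frac{2M}{\sqrt m}.
$$

Let $\eta\to0$. ∎

### D.2 Proof of Proposition 2

Every coupling moves mass $4/5$ a distance $1$ to the origin. Thus $\kappa_x=\frac45\delta_0+\frac15\delta_x$ is optimal, and it is $1$-Lipschitz.

Let $V_i$ be the open Voronoi cell of $X_i$ on the circle, and let $v_i=\mu(V_i)$. Suppose some target sample $Y_j$ lies in $V_i$. Then no optimal matching sends $X_i$ to the origin. Otherwise $Y_j$ would be matched to another point $X_l$, and exchanging the two partners would lower the cost, because $\|X_i-Y_j\|<\|X_l-Y_j\|$ and $\|X_i\|=\|X_l\|$.

Let $Z_n$ be the mass that $(\hat T^{\mathrm{NN}}_n)_\sharp\mu$ places on the circle. The preceding observation gives

$$
\mathbb EZ_n\ge\mathbb E\big[nv_1\big(1-(1-v_1/5)^n\big)\big]\ge\mathbb E\big[nv_1\big(1-e^{-nv_1/5}\big)\big].
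$$

The mass $v_1$ is the average of two adjacent uniform spacings. So $nv_1$ converges in law to the average $G$ of two independent standard exponentials. Fatou's lemma yields

$$
\liminf_n\mathbb EZ_n\ge\mathbb E\big[G(1-e^{-G/5})\big]=1-(11/10)^{-3}>0.248.
$$

Finally, testing against the $1$-Lipschitz function $y\mapsto\|y\|$ gives

$$
\mathsf W_p\big((\hat T^{\mathrm{NN}}_n)_\sharp\mu,\nu\big)\ge\mathsf W_1\big((\hat T^{\mathrm{NN}}_n)_\sharp\mu,\nu\big)\ge Z_n-\tfrac15.\qquad∎
$$
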